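# The Time Heavy Ball Momentum Takes to Find the Benign Region of Phase Retrieval

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that the randomly initialized Heavy Ball method solves real Gaussian phase retrieval in dimension $d$ from $n\gtrsim d\log d$ samples, on the unmodified quartic loss. With step size $\eta$ and momentum $\beta$, it reaches a neighborhood of the signal in $\Theta((1-\beta)\log d/\eta)$ iterations and then converges linearly. Any $\eta\lesssim(1-\beta)^2$ is allowed if the initialization is small, or if it has constant size and $n\gtrsim d\log^2 d$. In the latter case the arrival time is $(\log d+O_P(1))/(2\log\lambda)$, where $\lambda$ is the larger root of $\lambda^2-(1+\beta+2\eta)\lambda+\beta$. The speedup over gradient descent is therefore about $1/(1-\beta)$. Wang and Abernethy had stated a speedup of at most $1+\beta$ for an assumed model of the dynamics, and later reported an error in the proof. Our result is also new for $\beta=0$, where the best sample size we know of for an $O(\log d)$ iteration bound was $d\log^{13}d$.

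## 1 Introduction

The Heavy Ball method (Polyak, 1964) is a standard tool in non-convex optimization, but its advantage over gradient descent has rarely been quantified along a whole trajectory. We do this for phase retrieval:

$$\min_{w\in\mathbb R^d} f(w):=\frac1{4n}\sum_{i=1}^n\big((x_i^\top w)^2-y_i\big)^2,\qquad y_i=(x_i^\top w_*)^2. \tag{1}$$

The $x_i\sim N(0,I_d)$ are independent and $\|w_*\|=1$. The sign of $w_*$ cannot be identified, so we measure error by $\operatorname{dist}(w,w_*)=\min\{\|w-w_*\|,\|w+w_*\|\}$.

> **Algorithm 1: Heavy Ball (HB).** Given $\eta>0$, $\beta$ and $w_0$, set $w_{-1}=w_0$ and iterate
> $$w_{t+1}=w_t-\eta\nabla f(w_t)+\beta(w_t-w_{t-1}).$$

Theorem 1 of Wang and Abernethy (2020) states that HB enters a benign region around $\pm w_*$ within $O(\log d/(\eta(1+c_\eta\beta)))$ iterations, where $c_\eta\le1$. It assumes that the momentum stays bounded and that every coordinate follows the population recursion up to a small multiplicative perturbation. It gives no sample size, and an erratum reports a bug in its proof. Maunu and Molina-Fructuoso (2023) list convergence from random initialization as an open question.

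We answer this question for HB, with no assumption on the trajectory. Our upper and lower bounds match, so they compare the actual running times of HB and gradient descent. We also prove two negative results. The bound of Wang and Abernethy cannot hold uniformly up to $\beta=1$, and with fewer than $\frac19d\log d$ samples the neighborhood of $w_*$ is not benign.

## 2 More related works

**Heavy Ball:** For fixed $\beta$ and small $\eta$, HB follows gradient flow sped up by $1/(1-\beta)$ on bounded time intervals (Kovachki and Stuart, 2021). We need intervals of length $\log d$, over which errors can grow polynomially in $d$. O'Neill and Wright (2019) study momentum methods near strict saddles, including divergence rates on quadratics. The auxiliary sequence $z_t$ in our proofs is standard (Ghadimi et al., 2015).

**Phase retrieval:** Chen et al. (2019) prove that randomly initialized gradient descent on (1) reaches accuracy $\varepsilon$ in $O(\log d+\log(1/\varepsilon))$ iterations when $n\gtrsim d\log^{13}n$. With spectral initialization and $n\gtrsim d\log d$, Ma et al. (2020) obtain $O(\log d\,\log(1/\varepsilon))$ for gradient descent, and Maunu and Molina-Fructuoso (2023) obtain $O(\sqrt{\log d}\,\log(1/\varepsilon))$ with momentum. Fougereux et al. (2024) prove global convergence of gradient descent under a tensor condition, without a bound on the arrival time.

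The landscape of (1) is benign for $n\gtrsim d\log d$ (Cai et al., 2023), while local convexity fails for $n=o(d\log d)$ (Liu et al., 2023). Random initialization is known to succeed with $n\asymp d$ for a truncated quadratic model (Kovačević et al., 2026) and for approximate message passing (Chen, Shen and Xu, 2026). Those results concern a different objective or a different algorithm.

**Techniques:** Bounding the width of the set of slow initial points is an idea of Jin et al. (2017), who apply it near a single saddle. We make it global using invariant cones, a classical tool of hyperbolic dynamics (Katok and Hasselblatt, 1995). Leave-one-out trajectories come from Ma et al. (2020) and Chen et al. (2019). We compare the iterate with a whole curve of such trajectories, which removes the need for the random-sign sequences of the latter paper.

## 3 Phase retrieval

### 3.1 Preliminaries

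By rotation invariance, take $w_*=e_1$. Write $w=(a,v)$, where $a\in\mathbb R$ is the signal component and $v\in\mathbb R^{d-1}$ is the perpendicular component. Put $k(w)=3\|w\|^2-1$. Up to a constant, the population loss is $F(w)=\frac34\|w\|^4-\frac12\|w\|^2-a^2$, and

$$\nabla F(w)=k(w)w-2ae_1,\qquad \nabla^2F(w)=k(w)I+6ww^\top-2e_1e_1^\top. \tag{2}$$

From a random start of constant size, the population iterates spend most of their time near the saddles $\{a=0,\ k=0\}$. There $a_{t+1}\approx(1+\beta+2\eta)a_t-\beta a_{t-1}$. This suggests the definitions

$$\lambda=\frac{1+\beta+2\eta+\sqrt{(1+\beta+2\eta)^2-4\beta}}2,\qquad h=\frac\eta{1-\beta},\qquad\theta=\frac\eta{(1-\beta)^2}.$$

The equation $(\lambda-1)(\lambda-\beta)=2\eta\lambda$ shows that $\lambda$ increases strictly with $\beta$, and that

$$\frac{2h}{1+2\theta}\le\lambda-1\le2h. \tag{3}$$

With finite samples, uniform bounds on the gradient error are far larger than $|a_0|\approx d^{-1/2}$. We therefore study the difference $\delta_t$ of two trajectories. It obeys a recursion

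$$\delta_{t+1}=\delta_t-\eta(H_t\delta_t+\phi_t)+\beta(\delta_t-\delta_{t-1}), \tag{4}$$

where $H_t$ is an averaged Hessian, and $\phi_t=0$ if both trajectories use the same loss. Let $J$ be either $I$ or $J_-:=\operatorname{diag}(-1,1,\dots,1)$, and set

$$P_t=\frac\beta{1-\beta}(\delta_t-\delta_{t-1}),\qquad N_t=\langle\delta_t+P_t,\,J(\delta_t+P_t)\rangle+2\|P_t\|^2.$$

**Lemma 1.** *Suppose (4) holds with $\beta\in[0,1)$. Let $m\in\mathbb R$ and $\nu>0$, and let $S$ and $K$ be the symmetric and antisymmetric parts of $J(H_t-mI)$. If*

$$\big(24\theta(m^2+\|K\|^2)+2\nu\big)I\preceq S\preceq\frac1{24\theta}I,$$

*then*

$$N_{t+1}\le(1-2hm)N_t-h\nu\|\delta_t\|^2+\frac{2h}\nu\|\phi_t\|^2.$$

*If $\phi_t=0$, one may take $\nu=0$ and omit the last term.*

For $J=J_-$ we have $S=\operatorname{diag}(m-H_{11},\,H_{\perp\perp}-mI)$ and $\|K\|=\|H_{\perp1}\|$. The coupling between the two components drops out of $S$. A gap between the diagonal blocks of the Hessian thus preserves the cone $\{N\le0\}$, and such a gap needs only one-sided concentration.

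### 3.2 Main results

Let $T_\zeta=\min\{t:\operatorname{dist}(w_t,w_*)\le\zeta\}$.

**Theorem 1.** *Fix $\sigma_0>0$ and $\zeta\in(0,1/20]$. There are $C_*,c_*>0$, depending only on $\sigma_0$ and $\zeta$, with the following property. Let $d\ge C_*$ and $\beta\in[0,1)$. Run HB on (1) from $w_0\sim N(0,\sigma^2I_d/d)$, independent of the data, in any of these settings:*

| | Initial scale | Samples | Step size |
|---|---|---|---|
| (A) | $\sigma=\sigma_0$ | $n\ge C_*d\log^2d$ | $\eta\le c_*(1-\beta)^2$ |
| (B) | $\sigma=d^{-4}$ | $n\ge C_*d\log d$ | $\eta\le c_*(1-\beta)^2$ |
| (C) | $\sigma=\sigma_0$ | $n\ge C_*d\log d$ | $\eta\le c_*(1-\beta)^2\min\{1,\sqrt n/d\}$ |

*With probability at least $1-C_*d^{-1/2}$,*

$$\frac{(1-\beta)\log d}{10\,\eta}\le T_\zeta\le\frac{(1-\beta)\log(d/\sigma)}\eta \tag{5}$$

*and*

$$\operatorname{dist}(w_t,w_*)\le2\zeta\Big(1-\frac\eta{1-\beta}\Big)^{t-T_\zeta}\quad\text{for all }t\ge T_\zeta. \tag{6}$$

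*In setting (A), moreover, for every $0\le u\le\frac12\log d$,*

$$\Pr\Big(\big|T_\zeta\log\lambda-\tfrac12\log d\big|>u\Big)\le C_*e^{-u}. \tag{7}$$

The proof is in Appendix B.

**Remark 1:** By (7), the arrival time of gradient descent divided by that of HB converges in probability, as $d\to\infty$, to

$$\frac{\log\lambda}{\log(1+2\eta)}=\frac{1+O(\theta)}{1-\beta}.$$

This limit increases strictly with $\beta$. As in Wang and Abernethy (2020), the two methods are compared at the same step size.

**Remark 2:** In (A) and (B), the choice $\beta=1-\sqrt{\eta/c_*}$ gives $T_\zeta\asymp\log d/\sqrt\eta$, against $\log d/\eta$ without momentum. No $\beta\in[0,1]$ improves this order on a bounded population trajectory with $|a_0|\lesssim d^{-1/2}$. Indeed, by (2), the quantity $|a_t|+|a_t-a_{t-1}|/\sqrt\eta$ grows by a factor of at most $1+O(\sqrt\eta)$ per step.

**Remark 3:** With constant $\eta$ and $\beta$, settings (A) and (B) reach accuracy $\varepsilon$ in $O(\log d+\log(1/\varepsilon))$ iterations. For $\beta=0$ and $\sigma_0=1$, setting (A) is the setting of Chen et al. (2019), with $\log^{13}$ reduced to $\log^2$. Setting (B) matches the sample size of the spectrally initialized results in Section 2 and has a smaller iteration bound at high accuracy.

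## 4 Limits on the momentum and the sample size

Some restriction on $\beta$ is necessary, even with infinitely many samples.

**Proposition 1.** *There is an absolute constant $c>0$ with the following property. Run HB on $F$ with $|a_0|\le1/10$, $\|v_0\|=1/4$, $\eta\le c$ and $\beta\in[0,1]$. Then $T_\zeta\ge c/(1-\beta+\eta^{3/2})$ for every $\zeta\le c$.*

At $\beta=1$ this gives $T_\zeta\gtrsim\eta^{-3/2}$, so no bound $O(\log d/\eta)$ holds as $\eta\to0$. During these iterations the momentum $\|w_{t+1}-w_t\|/\eta$ is $O(\eta^{-1/2})$, which is compatible with the step size condition of Wang and Abernethy.

The order $d\log d$ is necessary for a ball of fixed radius around $w_*$ to be benign.

**Proposition 2.** *There is an absolute constant $C$ with the following property. If $Cd\le n\le\frac19d\log d$, then with probability tending to one as $d\to\infty$, $f$ has a non-global local minimizer within distance $C\sqrt{\log d/d}$ of $w_*$.*

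Both proofs are in Appendix C.

## 5 Discussion and conclusion

Momentum shortens the search for the benign region by a factor of order $1/(1-\beta)$, up to order $1/\sqrt\eta$. Three questions remain open. We have no upper bound when $1-\beta\ll\sqrt\eta$. With only $d\log d$ samples, we need either a small initialization or a small step. Finally, Proposition 2 concerns the landscape, and does not show that a random start is attracted to a spurious minimizer.

## A Simple lemmas

**Proof of Lemma 1.** We omit the index $t$ where possible. Put $G=H\delta+\phi$ and $Z=\delta+P$. Then (4) gives $Z_{t+1}=Z-hG$ and $P_{t+1}=\beta(P-hG)$. Since $1-\beta=h/\theta$, convexity gives

$$\|P_{t+1}\|^2\le(1-h/\theta)\|P\|^2+h\theta\|G\|^2. \tag{8}$$

Using $2\|P\|\|G\|\le\|P\|^2/\theta+\theta\|G\|^2$ and $h\le\theta$, we obtain

$$(N_{t+1}-N_t)/h\le-2\langle J\delta,G\rangle+4\theta\|G\|^2-\|P\|^2/\theta.$$

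The hypothesis implies $|m|,\nu\le1/(24\theta)$. Hence

$$2mN_t-2m\langle J\delta,\delta\rangle\le4|m|\|P\|\|\delta\|+6|m|\|P\|^2\le\|P\|^2/\theta+8\theta m^2\|\delta\|^2.$$

Add these two inequalities and substitute $JG=S\delta+K\delta+mJ\delta+J\phi$:

$$\frac{N_{t+1}-(1-2hm)N_t}h\le-2\delta^\top S\delta+2\|\delta\|\|\phi\|+16\theta\|S\delta\|^2+24\theta(m^2+\|K\|^2)\|\delta\|^2+16\theta\|\phi\|^2.$$

Now $16\theta\|S\delta\|^2\le\delta^\top S\delta$, $\;2\|\delta\|\|\phi\|\le\nu\|\delta\|^2+\|\phi\|^2/\nu$, and $16\theta\le1/\nu$. The lower bound on $S$ completes the proof. ∎

**Comparing $N$ with $\delta$.** Let $A$ be the first coordinate of $\delta$. Young's inequality gives

$$\|\delta\|^2\le\tfrac32N\quad(J=I),\qquad\qquad -N\le2A^2\ \text{ and }\ \|\delta\|^2\le5A^2+2N\quad(J=J_-). \tag{9}$$

Both bounds for $J_-$ follow from $N\ge\frac12\|\delta^\perp\|^2-2A^2$. If $A=0$, the value of $N$ for $J_-$ is at least $P[1]^2$, and the value for $I$ exceeds it by $2P[1]^2$. In that case the value for $I$ is at most three times the value for $J_-$.

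**Rescaling.** Suppose $\phi_t=0$ and $\delta_{-1}=\delta_0$. Since $\lambda+\beta/\lambda=1+\beta+2\eta$, the sequence $\tilde\delta_t=\lambda^{-t}\delta_t$ satisfies (4) with step size $\eta/\lambda$, momentum $\beta/\lambda^2$, and matrices $H_t+2I$. We mark its quantities with a tilde. We have $\tilde h\le h$ and $\tilde\theta\le\theta$, so it suffices to check the hypothesis of Lemma 1 with $\theta$. By (3), $\tilde P_0$ is a multiple of $\delta_0$ with norm at most $2\theta\|\delta_0\|$.

## B Proof of Theorem 1

We analyze HB on a truncated loss, and then show that the trajectory never meets the truncation. Set

$$R_0=2\sigma_0+3,\qquad R=2R_0+1,\qquad\kappa=\tfrac15e^{-R^2/2-1},$$

$$\ell=\log(d/\sigma),\qquad t_0=\lceil5\ell/(7h)\rceil,\qquad t_1=\lfloor2\ell/h\rfloor.$$

Constants $C,c>0$ depend only on $\sigma_0$ and $\zeta$. After them we choose $\epsilon_0$ and $c_*$ small, and finally $C_*$ large.

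Call an even function $g\in C^2(\mathbb R^d)$ *regular* if $g(0)=0$, $\nabla g(e_1)=0$, and the error $E(w)=\nabla^2g(w)-\nabla^2F(w)$ satisfies

$$-\epsilon I\preceq E(w)\preceq\Lambda I\quad\text{and}\quad E(w)_{11}\le\epsilon\qquad\text{for }\|w\|\le R. \tag{10}$$

The tolerances depend on the setting:

- in (A), $\Lambda=\epsilon=1/\log d$;
- in (B), $\Lambda=\epsilon=\epsilon_0$;
- in (C), $\epsilon=\epsilon_0$ and $\Lambda=C(1+d/\sqrt n)$.

On this ball, $\|\nabla^2g\|\le L:=10R^2+\Lambda$. In every setting, $\epsilon$ and $\theta L\le Cc_*$ are as small as we need.

Let $\mathcal W=\{w:\|w\|\le R_0,\ g(w)\le R_0^4\}$. If $\Lambda=\epsilon$, then $g(w)\le\frac34\|w\|^4$, so $\mathcal W$ is the whole ball of radius $R_0$. In the lemmas on dynamics, $w_t=(a_t,v_t)$ is HB on a regular $g$ with $w_0\in\mathcal W$. Let

$$\tau=\min\{t:|a_t|>1/5\}\le T_\zeta.$$

Stage 1.1 consists of the times $t<\tau$, Stage 1.2 of $\tau\le t<T_\zeta$, and Stage 2 of $t\ge T_\zeta$.

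**Lemma 2 (Stage 1.1).** *Fix $v_0$. The set of $a_0$ with $(a_0,v_0)\in\mathcal W$ and $\tau>t$ has diameter at most $Ce^{-1.4ht}$. In (A), if $\|v_0\|\ge\sigma/2$ and $t\le t_1$, its diameter is at most $C\lambda^{-t}$.*

**Lemma 3 (Stages 1.2 and 2).** *If $\tau<\infty$, then $T_\zeta\le\tau+C/h$, inequality (6) holds, and $\operatorname{sign}(a_\tau)\,a_t\ge\kappa$ for all $t\ge\tau$.*

**Lemma 4 (Dependence on the initial point).** *The map $w_0\mapsto w_t$ is $2e^{4ht}$-Lipschitz on $\mathcal W$. In (A), for $t\le t_1$, it is $C\lambda^t$-Lipschitz on $\{\sigma/2\le\|w_0\|\le R_0\}$.*

**Lemma 5 (Changing the loss).** *Let $D=\log d$ in (A) and $D=1$ in (B). In either setting, suppose that $|a_0|<\kappa$, $\sigma/2\le\|v_0\|\le2\sigma$ and $\tau\le t_0$. Let $g'$ be another regular function, and let $w'_t(\alpha)$ be HB on $g'$ from $(\alpha,v_0)$. Suppose that, for some $\bar\phi\le d^{-1/3}$,*

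$$\|(\nabla g-\nabla g')(w'_t(\alpha))\|\le\bar\phi\,(\|w'_t(\alpha)\|+d^{-5})\qquad\text{for all }|\alpha|\le\tfrac14,\ t\le t_1.$$

*Then for each $t\le t_1$ there is $|\alpha|\le1/4$ with $\|w_t-w'_t(\alpha)\|\le CD\bar\phi$.*

**Lemma 6 (Concentration).** *Let $M\ge M_0:=24R\sqrt{\log n}$ and $\Sigma_M(w)=\frac1n\sum_i\min\{(x_i^\top w)^2,M^2\}\,x_ix_i^\top$. With probability at least $1-Ce^{-d}$,*

$$\sup_{\|w\|\le R}\big\|\Sigma_M(w)-\|w\|^2I-2ww^\top\big\|\le C\big(\sqrt{d/n}+M^2d/n\big).$$

We first deduce the theorem from these lemmas.

**Step 1: the truncated loss.** Take $M=Rn^{1/4}$ in (C), and also whenever $n\ge d^4$. Otherwise take $M=M_0$. Define $\psi$ by $\psi''(s)=3\min\{s^2,M^2\}$ and $\psi(0)=\psi'(0)=0$, and put

$$g(w)=\frac1n\sum_i\Big[\psi(x_i^\top w)-\tfrac12y_i(x_i^\top w)^2\Big].$$

Then $\nabla g(w)=\nabla f(w)$ whenever $\max_i|x_i^\top w|\le M$. Put $M_1=12\sqrt{\log n}$. By Lemma 6, Gaussian tail bounds and Chebyshev's inequality, the following hold with probability at least $1-C/d$:

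- the conclusion of Lemma 6, for both $M_0$ and $M$;
- $\max_i|x_i[1]|\le M_1$, and, if $n<d^4$, $\max_i\|x_i\|\le2\sqrt d$;
- $|a_0|<\kappa$, $\ \sigma/2\le\|v_0\|\le2\sigma$, and $\frac1n\sum_i(x_i^\top w_0)^4\le4\|w_0\|^4$.

On this event, $Y:=\frac1n\sum_iy_ix_ix_i^\top$ equals $\Sigma_{M_0}(e_1)$, and $\nabla^2g=3\Sigma_M-Y$. We also have $\Sigma_M\succeq\Sigma_{M_0}$ and $\Sigma_M(w)_{11}\le w^\top Yw$. So the two $\epsilon$-bounds in (10) hold with $C(\sqrt{d/n}+d\log n/n)$, and the $\Lambda$-bound holds with $C(\sqrt{d/n}+M^2d/n)$. Thus $g$ is regular in each setting. Since $\psi(s)\le s^4/4$, we have $w_0\in\mathcal W$.

**Step 2: upper bounds for $g$.** Condition on the data and on $v_0$. The density of $a_0$ is at most $\sqrt d/\sigma$. Outside the exceptional event of Step 1, Lemma 2 shows that $\tau>t_0$ has probability at most $C(\sqrt d/\sigma)e^{-\ell}=Cd^{-1/2}$. When $\tau\le t_0$, Lemma 3 gives (6) and $T_\zeta\le t_0+C/h\le\ell/h$.

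By (3), $1.9h\le\log\lambda\le2h$. In (A), the event $T_\zeta\log\lambda>\frac12\log d+u$ therefore forces $\tau>t:=\lfloor(\frac12\log d+u-C)/\log\lambda\rfloor$. Here $0\le t\le t_1$, so its probability is at most $C\sqrt d\,\lambda^{-t}+C/d\le Ce^{-u}$.

**Step 3: lower bounds for $g$.** Condition on the data. Because $g$ is even, $w_0\mapsto a_t$ is odd. Suppose it is $\Gamma$-Lipschitz on one of the symmetric sets of Lemma 4. Extend it to a $\Gamma$-Lipschitz function on $\mathbb R^d$ and take the odd part. This is again an extension, and it has mean zero. By Gaussian concentration (Boucheron et al., 2013, Theorem 5.6), its absolute value is at least $1/2$ with probability at most $2\exp(-d/(8\sigma^2\Gamma^2))$.

By (6), $T_\zeta\le t$ implies $|a_t|\ge1/2$. Taking $t=\lfloor\log d/(10h)\rfloor$ gives $\Gamma\le2d^{0.4}$, which proves the lower bound in (5). In (A), taking $t=\lfloor(\frac12\log d-u)/\log\lambda\rfloor$ gives $\Gamma\le C\sqrt d\,e^{-u}$. The resulting bound $2\exp(-ce^{2u})+C/d$ completes (7) for $g$.

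**Step 4: removing the truncation.** It remains to show that $|x_i^\top w_t|\le M$ for all $i$ and $t$, with probability at least $1-Cd^{-1/2}$. The trajectories for $f$ and $g$ then coincide.

*Case $M=Rn^{1/4}$.* By Lemma 7 below, $w_t$ is a convex combination of points $z$ with $\|z\|\le R$ and $g(z)\le R_0^4$. Since $\|Y\|\le4$, such points satisfy

$$\frac1n\sum_i\psi(x_i^\top z)\le R_0^4+2R^2<\frac{R^4}4=\frac{\psi(M)}n.$$

Hence $|x_i^\top z|\le M$ for every $i$, and the same holds for $w_t$.

*Case $M=M_0$.* Here $n<d^4$ and we are in (A) or (B). Let $g^{(i)}$ be $g$ with its $i$th summand deleted. This changes the Hessian by at most $12M^2d/n$, so $g^{(i)}$ is also regular. Let $w^{(i)}_t(\alpha)$ be HB on $g^{(i)}$ from $(\alpha,v_0)$. These points are independent of $x_i$.

Take a grid of $\alpha\in[-\frac14,\frac14]$ with spacing $d^{-47}$, and of $t\le t_1$ with spacing $\lceil d^{-7}/h\rceil$. It has at most $n^{55}$ points. With probability at least $1-2n^{-16}$, we have $|x_i^\top w^{(i)}_t(\alpha)|\le M_1\|w^{(i)}_t(\alpha)\|$ for all $i$ and all grid points.

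Each HB step has length at most $hLR\le Ch$. By Lemma 4, the dependence on $\alpha$ is $2d^{40}$-Lipschitz. So every $w^{(i)}_t(\alpha)$ is within $d^{-6}$ of its value at a grid point, and

$$|x_i^\top w^{(i)}_t(\alpha)|\le M_1\big(\|w^{(i)}_t(\alpha)\|+d^{-5}\big)\le M/2\qquad\text{for all }|\alpha|\le\tfrac14,\ t\le t_1.$$

At these points, $\nabla g-\nabla g^{(i)}=\frac1n((x_i^\top w)^2-y_i)(x_i^\top w)x_i$. On the event $\tau\le t_0$, Lemma 5 therefore applies with $\bar\phi=M^3\sqrt d/n$. For $t\le t_1$ it gives

$$|x_i^\top w_t|\le\frac M2+CM\,\frac{DM^2d}n\le M,$$

because $M^2\le C\log d$ and $n\ge C_*Dd\log d$. For $t>t_1$, (6) gives $\operatorname{dist}(w_t,w_*)\le\sigma/d$, so $|x_i^\top w_t|\le M_1+1\le M$. ∎

### B.1 Some supporting lemmas

Put $p_t=\frac\beta{1-\beta}(w_t-w_{t-1})$, $z_t=w_t+p_t$, $g_t=\nabla g(w_t)$ and $k_t=k(w_t)$. Then

$$z_{t+1}=z_t-hg_t,\qquad w_t=\beta w_{t-1}+(1-\beta)z_t,$$

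and (8) holds for $p_t$ and $g_t$. Since $\nabla g(0)=0$, we also have

$$\nabla g(w)-\nabla F(w)=\bar Ew,\quad\text{where }\bar E=\int_0^1E(sw)\,ds\text{ satisfies (10)}. \tag{11}$$

**Lemma 7.** *For all $t$, we have $\|z_t\|,\|w_t\|\le R-1$ and $g(z_t)\le R_0^4$. Moreover, $h\sum_{t\ge0}\|g_t\|^2\le C$ and $\|p_t\|+\|w_{t+1}-w_t\|\le C\sqrt\theta$. If $\Phi\in C^2$ has first and second derivatives bounded by $C$ on the ball of radius $R$, then for all $s\le t$,*

$$\Big|\Phi(w_t)-\Phi(w_s)+h\sum_{j=s}^{t-1}\langle\nabla\Phi(w_j),g_j\rangle\Big|\le C\sqrt\theta. \tag{12}$$

*Proof.* On the ball of radius $R$ we have $g(w)\ge\frac34\|w\|^4-2\|w\|^2$. This is at least $-2$, and it exceeds $R_0^4$ when $\|w\|\ge R-1$.

Suppose $z_0,\dots,z_t$ have norm at most $R-1$. Then so does their convex combination $w_t$, and $\|z_{t+1}\|\le R-1+hLR\le R$. Smoothness gives

$$g(z_{t+1})\le g(z_t)-h\|g_t\|^2+hL\|p_t\|\|g_t\|+\tfrac12Lh^2\|g_t\|^2.$$

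Apply $\|p_t\|\|g_t\|\le\|p_t\|^2/\theta+\theta\|g_t\|^2/4$ and (8). As $\theta L$ is small,

$$g(z_{t+1})+L\|p_{t+1}\|^2\le g(z_t)+L\|p_t\|^2-\tfrac h2\|g_t\|^2.$$

Thus $g(z_{t+1})\le g(w_0)\le R_0^4$, which closes the induction. Summing gives $h\sum\|g_t\|^2\le C$. Now (8) yields $\|p_t\|^2\le C\theta$ and $h\sum\|p_t\|^2\le C\theta^2$. The bound on $w_{t+1}-w_t=-hg_t+p_t-p_{t+1}$ follows.

Finally, Taylor's formula gives

$$|\Phi(z_{j+1})-\Phi(z_j)+h\langle\nabla\Phi(w_j),g_j\rangle|\le Ch\|g_j\|(\|p_j\|+h\|g_j\|).$$

By Cauchy–Schwarz, these errors sum to at most $C\theta$. Replacing $z$ by $w$ at the two endpoints costs $C\sqrt\theta$. ∎

For two points $w,w'$ of norm at most $R$, let $H$ and $\bar k$ be the averages of $\nabla^2g$ and $k$ over the segment between them. Put $\omega=\max\{a^2,a'^2\}$. Direct integration gives

$$\bar k=\tfrac12\big(k(w)+k(w')\big)-\tfrac12\|w-w'\|^2\ge-1. \tag{13}$$

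**Lemma 8.**

1. $H\succeq(\bar k-2-\epsilon)I$, $\ H_{\perp\perp}\succeq(\bar k-\epsilon)I$, *and* $H_{11}\le\bar k-2+6\omega+\epsilon$.
2. $\|H_{\perp1}\|^2\le CL$. *If $\Lambda=\epsilon$, then* $\|H_{\perp1}\|^2\le C(\omega+\epsilon)$.
3. *If both points are within $1/8$ of $e_1$, or both are within $1/8$ of $-e_1$, then* $H\succeq1.2I$.

*Proof.* Part 1 and the second claim of part 2 follow from (2) and (10). Since $H+4I\succeq0$, we have $\|(H+4I)e_1\|^2\le(L+4)(H_{11}+4)\le CL$, which is the first claim of part 2.

For part 3, the inequality $(x+y)^2\le3x^2+\frac32y^2$ gives $6ww^\top-2e_1e_1^\top\succeq-3\|w-e_1\|^2I$. Within $1/8$ of $e_1$, the eigenvalues of $\nabla^2F$ are thus at least $3(7/8)^2-1-3/64=5/4$. ∎

Every use of Lemma 1 below has $|m|\le C$. Its upper bound on $S$ is then automatic, and by part 2, $24\theta(m^2+\|K\|^2)\le C\theta L$ is as small as we need. Unless stated otherwise, $\nu=0$.

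**Lemma 9.**

1. *For $t\le\tau$, we have $h\sum_{j<t}k_j\le C+ht/4$.*
2. *In (A), let $\|w_0\|\ge\sigma/2$ and $s\le t\le\min\{\tau,t_1\}$. Then $h\sum_{j<t}(k_j^2+a_j^2)\le C$ and $|h\sum_{j=s}^{t-1}k_j|\le C$.*
3. *Take two trajectories as in part 2, possibly for different regular functions. Put $\gamma_j=\sqrt\theta(\bar k_j^2+\omega_j+\epsilon)$, and suppose $|m_j-\bar k_j|\le6\omega_j+3\epsilon+\gamma_j$. Then*
$$24\theta\big(m_j^2+\|(H_j)_{\perp1}\|^2\big)\le\gamma_j\le\tfrac12.$$
*If also $\|w_j-w'_j\|^2\le20\omega_j+2\epsilon$ for $j<t$, then $c\le\prod_{j=s}^{t-1}(1-2h'm_j)\le C$ for all $0<h'\le h$.*

*Proof.* By (2), $\langle w,\nabla F\rangle=\frac13(k+k^2)-2a^2$. By (11), $\langle w,\nabla g\rangle$ is at least this value minus $\epsilon R^2$. In (A) it is also at most this value plus $\epsilon R^2$. Taking $\Phi=\frac12\|w\|^2$ in (12) gives

$$\Big|h\sum_{j=s}^{t-1}\langle w_j,g_j\rangle\Big|\le C. \tag{14}$$

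Part 1 follows because $6/25+3\epsilon R^2\le1/4$.

For part 2, we first bound $\|w_j\|$ from below. Let $r=\min\{\sigma,1\}/2$. When $\|w\|\le r$, we have $\langle w,\nabla g\rangle\le(k+\epsilon)\|w\|^2\le0$. A run of iterates with norm below $r$ begins at norm at least $r-C\sqrt\theta$. By (12), the squared norm drops by at most $C\sqrt\theta$ during the run. Hence $\|w_j\|\ge r/2$ for all $j$.

Next, $\|\nabla F\|^2=(k-2)^2a^2+k^2\|v\|^2$. If $k\le1$, this is at least $\max\{a^2,k^2\|w\|^2\}$. If $k>1$ and $|a|\le1/5$, it is at least $k^2/2\ge a^2$. So, for $j<\tau$,

$$k_j^2+a_j^2\le C\|\nabla F(w_j)\|^2\le C(\|g_j\|^2+\epsilon^2).$$

Lemma 7 and $\epsilon ht_1\le C$ give the first bound. The second then follows from (14).

In part 3, the first claim holds because $m_j^2+\|(H_j)_{\perp1}\|^2\le C(\bar k_j^2+\omega_j+\epsilon)$. Under the additional hypothesis, part 2 and (13) give $|h\sum m_j|+h\sum m_j^2\le C$, with sums over $s\le j<t$. Now use $|\log(1-x)+x|\le x^2$ for $|x|\le1/2$. ∎

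### B.2 Stage 1.1

**Proof of Lemma 2.** Take two initial points in the set, and let $\delta_j=w_j-w'_j$, with first coordinate $A_j$. Then $\delta_0=A_0e_1$, $|A_t|\le2/5$, and $\omega_j\le1/25$ for $j\le t$.

Apply Lemma 1 with $J=J_-$ and $m_j=\bar k_j-7/4$. This is allowed because Lemma 8 gives $S\succeq(0.01-\epsilon)I$. By (13) and Lemma 9(1), $h\sum_{j<t}m_j\le C-\frac32ht$. Since $N_0=-A_0^2$, (9) yields

$$2A_t^2\ge-N_t\ge A_0^2\prod_{j<t}(1-2hm_j)\ge A_0^2\,e^{3ht-C-Ch^2t}\ge cA_0^2\,e^{2.8ht}.$$

This proves the first claim.

In (A), use the rescaled sequence with $J=J_-$ and $m_j=\bar k_j+6\omega_j+\epsilon+\gamma_j$. The two blocks of $S$ satisfy $m_j-(H_{11}+2)\ge\gamma_j$ and $H_{\perp\perp}+(2-m_j)I\succeq I$. By Lemma 9(3), Lemma 1 applies.

We have $\tilde N_0\le-A_0^2/2$, so $\tilde N_j\le0$ for all $j\le t$. By (9), $\|\delta_j\|^2\le5A_j^2\le20\omega_j$. The product bound in Lemma 9(3) now gives $2\lambda^{-2t}A_t^2\ge-\tilde N_t\ge cA_0^2$. ∎

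### B.3 Stage 1.2 and Stage 2

**Proof of Lemma 3.** By symmetry, assume $a_\tau>1/5$. Let $\Phi(w)=\frac12\|w\|^2-\log a$ for $a\ge\kappa/2$, and extend the logarithm smoothly to smaller $a$. For $a\ge\kappa$, (2) gives

$$\langle\nabla\Phi,\nabla F\rangle=3(\|w\|^2-1)^2+2\|v\|^2.$$

This is at least $\frac23\zeta^2$ when $\|w-e_1\|>\zeta$. The claim is clear if $\|v\|\ge1$. Otherwise, $|a-1|\le|a^2-1|$ gives $\|w-e_1\|^2\le2(\|w\|^2-1)^2+3\|v\|^2$.

To pass from $F$ to $g$, put $Q=\bar E+\epsilon I\succeq0$. Then $Q_{11}\le2\epsilon$, and completing the square gives

$$\langle w-e_1/a,\,Qw\rangle\ge-Q_{11}/(4a^2).$$

By (11), $\langle\nabla\Phi,\nabla g\rangle\ge\frac23\zeta^2-C\epsilon\ge\zeta^2/2$ whenever $a\ge\kappa$ and $\|w-e_1\|>\zeta$.

Suppose that $\tau<t\le T_\zeta$ and that $a_j\ge\kappa$ for $\tau\le j<t$. Lemma 7 gives $a_t\ge\kappa/2$, and (12) gives

$$\tfrac12\le\Phi(w_t)\le\tfrac12R^2+\log5+1-\tfrac12\zeta^2h(t-\tau).$$

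This implies both $a_t\ge\kappa$ and $t-\tau\le C/h$. By induction, $T_\zeta\le\tau+C/h$ and $\|w_{T_\zeta}-e_1\|\le\zeta$.

For $t\ge T_\zeta$, apply Lemma 1 to $\delta_t=w_t-e_1$, with $J=I$ and $m=1$. Lemma 7 gives $N_{T_\zeta}\le2\zeta^2$. By Lemma 8(3), (9) and induction,

$$\|\delta_t\|^2\le3\zeta^2(1-2h)^{t-T_\zeta}\le1/100.$$

This proves (6) and keeps $a_t\ge\kappa$. ∎

### B.4 Dependence on the initial point

**Proof of Lemma 4.** Every averaged Hessian satisfies $H\succeq-(3+\epsilon)I$. Lemma 1 with $J=I$ and $m=-4$, together with (9), proves the first claim.

For the second, let $\delta_t$ be a directional derivative of $w_t$ with respect to $w_0$. It satisfies (4) with $H_j=\nabla^2g(w_j)$. Apply Lemma 1 to the rescaled sequence, with $J=I$ and

$$m_j=\begin{cases}k_j-\epsilon-\gamma_j,&j<\tau,\\-2,&\tau\le j<T_\zeta,\\0,&j\ge T_\zeta.\end{cases}$$

These choices are allowed by Lemmas 8 and 9(3), with the two trajectories taken equal. The product of the factors $1-2\tilde hm_j$ is at most $C$ on the first range by Lemma 9(3), and on the second by Lemma 3. Thus $\|\delta_t\|\le C\lambda^t\|\delta_0\|$. Any two points of the annulus are joined inside it by a path of length at most $C$ times their distance, so the claim follows. ∎

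### B.5 Changing the loss

**Proof of Lemma 5.** Fix $t\le t_1$, and let $t'\le t$ be the last time with $|a_{t'}|<\kappa$. By Lemma 3, $a'_{t'}(1/4)\ge\kappa$ and $a'_{t'}(-1/4)\le-\kappa$. By continuity, some $\alpha$ satisfies $a'_{t'}(\alpha)=a_{t'}$. Fix this $\alpha$. By Lemma 3 again, both trajectories are in Stage 1.1 through time $t'$. In particular, $t'<\tau\le t_0$.

The difference $\delta_j=w_j-w'_j$ satisfies (4), with averaged Hessians of $g$ and $\phi_j=(\nabla g-\nabla g')(w'_j)$. For $J=J_-$ we have $N_0\le0$. We claim that

$$N_{t'}\le CD^2\bar\phi^2\qquad\text{and}\qquad h\sum_{j<\tau}a_j^2\le C. \tag{15}$$

*Setting (A).* The second bound is Lemma 9(2). For the first, take $m_j=\bar k_j-3\epsilon-\gamma_j$ and $\nu=\epsilon$. Lemma 8 gives $S\succeq(\gamma_j+2\epsilon)I$, so

$$N_{j+1}\le(1-2hm_j)N_j+Ch\bar\phi^2/\epsilon.$$

Suppose that $N_j\le\epsilon$ for all $j<s$, where $s\le t'$. Then (9) gives $\|\delta_j\|^2\le20\omega_j+2\epsilon$ for these $j$, so the product bound of Lemma 9(3) applies. Hence

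$$N_s\le Chs\,\bar\phi^2/\epsilon\le C\bar\phi^2\log^2d\le\epsilon.$$

This closes the induction and proves (15).

*Setting (B).* Between two points of $\{|a|\le1/5,\ \|w\|\le1/2\}$, Lemma 8 gives $H_{11}\le-2$ and $H_{\perp\perp}\succeq-(1+\epsilon)I$. So Lemma 1 applies there with $J=J_-$, $m=-1.1$ and $\nu=1/50$. Put $\rho=1+2.2h$, and note that $\rho^{t_0}\le Cd^{55/7}$.

First apply this to the difference between $w'_j$ and the zero trajectory of $g'$, writing $N'$ for its quadratic form. We have $N'_0\le4\sigma^2$. Inductively, for $j\le t'$,

$$N'_j\le4\sigma^2\rho^j\le Cd^{-1/7},\qquad\|w'_j\|^2\le\tfrac15+2N'_j\le\tfrac14.$$

Thus $w'_j$ stays in the required set. Keeping the term $-h\nu\|w'_j\|^2$ in Lemma 1, and using $N'_{t'}\ge-2/25$, we obtain

$$h\sum_{j<t'}\rho^{t'-1-j}\|w'_j\|^2\le C.$$

The same argument applies to $w_j$ through time $\tau-1$. It gives $\|w_j\|\le1/2$ and the second bound in (15). We may now apply Lemma 1 to $\delta_j$:

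$$N_{t'}\le C\bar\phi^2\,h\sum_{j<t'}\rho^{t'-1-j}\big(\|w'_j\|^2+d^{-10}\big)\le C\bar\phi^2.$$

*From $t'$ to $t$.* Switch to $J=I$. The first coordinate of $\delta_{t'}$ is zero, so the bound on $N_{t'}$ worsens by a factor of at most three (Appendix A).

For $t'<j\le t$ we have $|a_j|\ge\kappa$. By (15) and Lemma 3, at most $C/h$ indices $j\in[t',t)$ satisfy $j<T_\zeta$. On these, use $m=-4$ and $\nu=1/20$. This preserves $N_j\le CD^2\bar\phi^2$, with a larger $C$.

For $j\ge T_\zeta$, the point $w_j$ is within $1/10$ of $\pm e_1$. As long as $\|\delta_j\|\le1/40$, Lemma 8(3) allows $m=1$ and $\nu=1/20$, so $N_{j+1}\le(1-2h)N_j+Ch\bar\phi^2$. This keeps $N_j\le CD^2\bar\phi^2$, which in turn keeps $\|\delta_j\|\le1/40$. The lemma follows from (9). ∎

### B.6 Concentration

**Proof of Lemma 6.** Take a $1/4$-net of the unit sphere with at most $9^d$ points. It suffices to bound the quadratic form at each point $u$ of the net, uniformly in $w$, with failure probability $Ce^{-4d}$. Put $s_i=x_i^\top u$ and $B=8\log n$, and split $s_i^2=\min\{s_i^2,B\}+(s_i^2-B)_+$.

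We have $\mathbb E\exp((s_i^2-B)_+/4)\le1+\sqrt2\,n^{-2}$. By Markov's inequality, $\sum_i(s_i^2-B)_+\le16d$ except with probability $Ce^{-4d}$. This part therefore contributes at most $16M^2d/n$, for every $w$.

For the other part, put $X_i(w)=\min\{(x_i^\top w)^2,M^2\}\min\{s_i^2,B\}$. By Cauchy–Schwarz and Gaussian tails, $\mathbb EX_i(w)$ is within $C/n$ of $\|w\|^2+2(u^\top w)^2$. Moreover,

$$|X_i(w)-X_i(w')|\le\min\{s_i^2,B\}\,|x_i^\top(w-w')|\,|x_i^\top(w+w')|.$$

For integers $q\ge2$, the bound $\min\{s_i^2,B\}^q\le B^{q-2}s_i^4$ and Hölder's inequality give

$$\mathbb E|X_i(w)-X_i(w')|^q\le q!\,B^{q-2}(C\|w-w'\|)^q.$$

Let $W(w)=\frac1n\sum_i(X_i(w)-\mathbb EX_i(w))$. Bernstein's inequality (Boucheron et al., 2013, Theorem 2.10) shows that, with probability at least $1-2e^{-r}$,

$$|W(w)-W(w')|\le C\|w-w'\|\big(\sqrt{r/n}+Br/n\big).$$

Take $2^{-j}R$-nets $\mathcal N_j$ of the ball of radius $R$, with $\mathcal N_0=\{0\}$ and $|\mathcal N_j|\le(3\cdot2^j)^d$. For each $j\ge1$, apply the last bound with $r=8jd$ to the at most $e^{4jd}$ pairs in $\mathcal N_j\times\mathcal N_{j-1}$. The total failure probability is at most $Ce^{-4d}$. Since $W$ is continuous and $W(0)=0$, summing along successive approximations gives

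$$\sup_{\|w\|\le R}|W(w)|\le C\sum_{j\ge1}2^{-j}\big(\sqrt{jd/n}+Bjd/n\big)\le C\big(\sqrt{d/n}+M^2d/n\big).\qquad∎$$

## C Proofs for Section 4

**Proof of Proposition 1.** The iterates stay in the plane spanned by $e_1$ and $v_0$. Write $w=(a,b)$ in orthonormal coordinates of this plane. The undamped equation $\ddot w=-\nabla F(w)$ reads

$$\ddot a=(3-3\|w\|^2)a,\qquad\ddot b=(1-3\|w\|^2)b.$$

This is a case of the classical integrable Garnier system. Besides the energy $\mathcal H=\frac12\|\dot w\|^2+F(w)$, it conserves

$$\mathcal I=\dot b^2-b^2+\tfrac32b^2\|w\|^2-\tfrac34\Omega^2,\qquad\Omega=a\dot b-b\dot a.$$

Indeed, $\dot\Omega=-2ab$, and the first three terms together have derivative $-3ab\Omega$.

Put $s=\sqrt\eta$ and $\pi_t=(w_t-w_{t-1})/s-\frac s2\nabla F(w_t)$. While $(w_t,\pi_t)$ lies in the compact set $\{\mathcal H\le1\}$, the HB update is

$$w_{t+1}=w_t+s\pi_t-\tfrac{s^2}2\nabla F(w_t)+O(1-\beta),$$

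$$\pi_{t+1}=\pi_t-\tfrac s2\big(\nabla F(w_t)+\nabla F(w_{t+1})\big)+O(1-\beta).$$

By Taylor's formula, this agrees with the time-$s$ flow up to $O(s^3+1-\beta)$. So $\mathcal H$ and $\mathcal I$, evaluated at $(w_t,\pi_t)$, change by $O(s^3+1-\beta)$ per step.

For small $\eta$, we start with $\mathcal H\le0$ and $\mathcal I\le-1/20$. Hence $\mathcal H\le1$ and $\mathcal I\le-1/40$ for all $t\le c/(s^3+1-\beta)$. On the other hand, if $\mathcal H\le1$ and $\operatorname{dist}(w,w_*)\le\zeta$, then

$$\mathcal I\ge\dot b^2\big(1-\tfrac34a^2\big)-C\zeta\ge-C\zeta.$$

For small $\zeta$, the two bounds on $\mathcal I$ are incompatible. ∎

**Proof of Proposition 2.** Eldar and Mendelson (2014) prove that, for $n\ge Cd$, with probability tending to one,

$$\frac1n\sum_j\big|(x_j^\top w)^2-(x_j^\top w')^2\big|\ge c\|w-w'\|\|w+w'\|\qquad\text{for all }w,w'.$$

By Cauchy–Schwarz, this gives

$$f(w)\ge c\|w-e_1\|^2\|w+e_1\|^2. \tag{16}$$

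Write $x_j=(\xi_j,x_j^\perp)$, and let $i$ maximize $y_i=\xi_i^2$. All $o(1)$ terms below are in probability. We have $y_i=(2+o(1))\log n$. Set

$$\tilde w=(1,\tilde v),\qquad\tilde v=-2\xi_ix_i^\perp/\|x_i^\perp\|^2.$$

Then $x_i^\top\tilde w=-\xi_i$, so sample $i$ has zero loss at $\tilde w$. Conditionally on all the $\xi_j$ and on $x_i^\perp$, the variables $G_j=\langle x_j^\perp,\tilde v\rangle/\|\tilde v\|$ for $j\ne i$ are independent standard Gaussians. The law of large numbers gives

$$f(\tilde w)=\frac{\|\tilde v\|^2}n\sum_{j\ne i}G_j^2\Big(\xi_j+\tfrac12\|\tilde v\|G_j\Big)^2=(4+o(1))\frac{y_i}d.$$

Consider the half ball $\{\|w-e_1\|\le\frac12,\ \xi_i\,x_i^\top w\le0\}$. It contains $\tilde w$ and neither of $\pm e_1$. On its spherical boundary, (16) gives $f\ge c>f(\tilde w)$. On its flat boundary, $n\le\frac19d\log d$ gives

$$f\ge\frac{y_i^2}{4n}\ge\Big(\frac92-o(1)\Big)\frac{y_i}d>f(\tilde w).$$

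A minimizer of $f$ on the half ball is therefore interior, so it is a local minimizer of $f$. By (16), it has positive loss and lies within $C\sqrt{\log d/d}$ of $e_1$. ∎
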